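# Non-monotone Sequential Submodular Maximization Beyond Prefixes: The Optimal Ratio Is 1/4

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential submodular maximization ranks items for users who each read a prefix of the ranking. We study the problem when users may read other sets of positions, such as a stretch in the middle of a list or a corner of a grid. Distinct items are placed in $k$ slots. Each user sees a given set of slots and has a non-negative, possibly non-monotone, submodular utility. We determine the approximability of this problem exactly. We give a polynomial-time $(1/4-\varepsilon)$-approximation for arbitrary sets of slots, under both flexible and fixed length constraints. Any constant above $1/4$ requires exponentially many value queries, even when every user reads an interval of a list. The same holds on a page of carousels whose users all share one utility function. On a grid, beating $1/4$ is NP-hard even for explicit utilities of the form "relevance minus pairwise redundancy".

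## 1. Introduction

Submodular functions are a standard way to value items whose benefits overlap, as in summarization, search and recommendation. A platform must also decide where its items go, since a user benefits only from what she sees. *Sequential submodular maximization* (Asadpour et al. 2022) models this by letting user $j$ see the first $j$ positions of a list. We consider the general form of this problem. User $j$ sees a set $I_j$ of slots, called her *view*, and we seek an arrangement $\pi$ of distinct items in the slots that maximizes

$$F(\pi)\stackrel{\text{def}}{=}\sum_{j\in[m]}\lambda_j\, f_j(\pi(I_j)).$$

Here $\lambda_j$ is the weight of user $j$, $f_j$ is her submodular utility, and $\pi(I_j)$ is the set of items in her view.

Many displays have views that are not prefixes. A listener joins a playlist late and leaves early. A shopper reads the top results and then jumps to a later page. A video service shows rows of carousels, and each user scrolls some distance down and across.

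Utilities that reward diversity are often non-monotone, because a redundant item can lower the value of a page. Tang and Yuan (2023) introduced the non-monotone problem for prefix views. With $n$ items and $k$ slots, they obtain the ratio $0.134$ when the length is flexible. When all slots must be filled, their ratio is $0.134(1-k/n)$, which vanishes as $k$ approaches $n$. They recover a constant, $0.134/4$, for identical utilities. To our knowledge, no approximation guarantee was known for general views with non-monotone utilities.

Our contributions are the following.

1. We give a $(1/4-\varepsilon)$-approximation for **arbitrary views**, with flexible or fixed length (Theorems 3 and 4). Its main ingredient is a rounding of fractional assignments that preserves submodular value on every set of slots at once.

2. We show that $1/4$ is optimal as soon as prefixes are replaced by **intervals**. Any larger constant requires exponentially many value queries (Theorem 1). Thus no pattern of attention is harder than letting users start in the middle of a list.

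3. We show that beating $1/4$ is **NP-hard** for explicit pairwise utilities, both on a grid and on a list whose users may skip once (Theorem 2).

4. We show that $1/4$ remains optimal for **identical utilities** on a page of carousels (Theorem 5).

For prefix views, our algorithm improves all three guarantees of Tang and Yuan and removes the dependence on $k/n$. We do not claim that $1/4$ is optimal in that special case.

**Additional related work.** For monotone utilities and prefix views, the optimal ratio is $1-1/e$ (Asadpour et al. 2022). Golovin et al. (2009) allow arbitrary views, with monotone utilities and repeated items. Zhang et al. (2023) study monotone functions that arrive over time and so see intervals of a sequence. For choosing a single set under a matroid constraint, the non-monotone threshold lies between $0.464$ and $0.471$ (Aggarwal and Lu 2026, Chen et al. 2027).

The closest technical work concerns continuous maximization over a general convex set $K$. The Frank–Wolfe method of Du (2022) has ratio $\frac14(1-\min_{x\in K}\|x\|_\infty)$, which Mualem and Feldman (2023) prove optimal using a specially built polytope. Our first phase is this method. A two-sided analysis removes the second factor, which could be close to zero under a fixed length constraint. These papers provide no rounding for our problem, and their lower bound does not apply to its feasible region.

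Our rounding uses the single-item contention resolution rule of Alaei (2014), which Ezra et al. (2020) applied to matchings with linear objectives. The property we prove for it is a form of submodular dominance (Qiu and Singla 2022). Our query lower bounds use the symmetry-gap method and the directed-matching function of Vondrák (2013). They also use the fact that an acyclic digraph can have maximum directed cut close to one quarter of its arcs (Alon et al. 2007).

## 2. Preliminaries and Problem Statement

**Notations.** Let $[m]=\{1,\dots,m\}$, and let $\mathbf 1_S$ be the indicator vector of $S$. A function $f:2^V\to\mathbb R_{\ge0}$ is submodular if $f(S\cup\{i\})-f(S)$ is non-increasing in $S\subseteq V\setminus\{i\}$. For $x\in[0,1]^V$, we write $f(x)$ for the expected value of a set containing each $i$ independently with probability $x_i$.

This multilinear extension has all second partial derivatives in $[-2\max f,\,0]$ (Calinescu et al. 2011). It is therefore concave between comparable points. So if $x\le x'$ or $x\ge x'$, and $\theta\in[0,1]$, then

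$$f(x')\le f(x)+\langle\nabla f(x),x'-x\rangle,\tag{1}$$

$$f(\theta x+(1-\theta)x')\ge\theta f(x).\tag{2}$$

We also use a standard fact about sampling without replacement.

**Lemma 1.** *Let $A$ and $U\neq\emptyset$ be disjoint, and let $B$ be a uniformly random subset of $U$ of size $\sigma|U|$. Then $\mathbb E f(A\cup B)\ge f(\mathbf 1_A+\sigma\mathbf 1_U)$.*

*Proof:* Let $\psi(h)$ be the expected value of $A$ together with the first $h$ items of a random ordering of $U$. By submodularity, $\psi$ is concave. The right-hand side equals $\mathbb E\psi(Z)$ for a binomial $Z$ with mean $\sigma|U|$, so Jensen's inequality applies. $\square$

An instance of *Non-monotone Submodular Arrangement* (NSA) has a set $V$ of $n$ items, $k$ slots and $m$ users. User $j$ has a view $I_j\subseteq[k]$, a weight $\lambda_j\ge0$ and a non-negative submodular function $f_j$. An *arrangement* puts at most one item in each slot and uses each item at most once. We write $|\pi|$ for the number of filled slots and $\mathrm{OPT}$ for the optimal value. Algorithms may be randomized and may query any $f_j$ on any set.

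We consider four kinds of views.

- A *window* is an interval of a list.
- A *one-skip view* is the union of a prefix and a window.
- A *corner* is a rectangle of a grid that contains the top-left slot.
- A *carousel view* consists of a prefix, possibly empty, of each row of a grid.

A utility is *pairwise* if it is a directed cut function with explicitly given weights $w_{aa'}\ge0$. Such a function is total relevance minus pairwise redundancy:

$$f(S)=\sum_{a\in S,\ a'\notin S}w_{aa'}=\sum_{a\in S}\sum_{a'\in V}w_{aa'}-\sum_{a,a'\in S}w_{aa'}.$$

## 3. NSA with Flexible Length

In the first version of the problem, slots may stay empty.

> **P.1** $\quad\max_\pi F(\pi)$ subject to $|\pi|\le k$.

We begin with the negative results. In both, $\varepsilon>0$ is any constant.

**Theorem 1.** *A $(1/4+\varepsilon)$-approximation for **P.1** requires $2^{\Omega(n)}$ value queries, even if all views are windows. The same holds if all views are corners.*

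**Theorem 2.** *It is NP-hard to approximate **P.1** within $1/4+\varepsilon$ with pairwise utilities, even if all views are corners. The same holds if all views are one-skip views.*

### 3.1 Hardness analysis

Both proofs divide the items into levels. Displaying a fraction $t_d$ of level $d$ earns value proportional to $t_d$ from the users of that level. These users also see items of every lower level $e$, which scale their value by $1-t_e$. A hidden arrangement displays almost everything and still avoids this harm.

We use three technical lemmas, proved in the appendix. Throughout, $1/\eta\ge2$ is an integer. The first lemma shows that no choice of the fractions does much better than $1/4$.

**Lemma 2.** *There are an integer $D$ and a rational probability distribution $(\omega_{ed})$ on the pairs $1\le e<d\le D$ such that, for every $t\in[0,1]^D$,*
$$\sum_{e<d}\omega_{ed}\,t_d(1-t_e)\le \tfrac14+\eta .$$

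The second lemma supplies the views. A *hierarchy* with parameters $(q,D,\eta)$ has nodes on levels $1,\dots,D$, with a single root on level $D$. For each node $v$ on level $d$ and each $c\in\mathbb Z_q$, it has a view $I_{v,c}$ and a subset $P_{v,c}\subseteq I_{v,c}$, called a *petal*. If $d>1$, it also has a child $\mathrm{ch}(v,c)$ on level $d-1$. We require:

- **(H1)** All petals are pairwise disjoint, and those on level $d$ have a common size $n_d$.
- **(H2)** $|I_{v,c}\setminus P_{v,c}|\le\eta n_d/q$.
- **(H3)** $I_{v,c}$ contains all views of $\mathrm{ch}(v,c)$.

A hierarchy is *thin* if it has one node per level.

**Lemma 3.** *Fix $q\ge2$, $D$ and $\eta$. For every integer $N\ge1$, there are (a) a hierarchy of windows, (b) a thin hierarchy of one-skip views, and (c) a thin hierarchy of corners. Each has $O(N)$ slots. Its nodes and children do not depend on $N$, and each $n_d/N$ is a positive integer independent of $N$.*

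The third lemma is the symmetry-gap method in the form we need. Consider disjoint groups $V_g$ of items, each partitioned into $q$ equal classes $V_{g,l}$, $l\in\mathbb Z_q$. For a set $S$ of items, define

$$x_{g,l}(S)=\frac{|S\cap V_{g,l}|}{|V_{g,l}|},\qquad \bar x_{g,l}(S)=\bar x_g(S)=\frac{|S\cap V_g|}{|V_g|}.$$

Call a polynomial in the variables $x_{g,l}$ *cyclic* if it is a non-negative combination of terms $x_{g,l}(1-x_{g',l'})$ with $g\ne g'$, and is unchanged by the simultaneous shift $l\mapsto l+1$.

**Lemma 4.** *Fix weights $\lambda_j$ and cyclic polynomials $G_j$ for $j\in[m]$, and constants $\alpha_0,\alpha_1>0$. Suppose that for every $N$ there are views $I_j$ and groups of size $\Theta(N)$ such that:*

*(i) for every partition into classes, some arrangement has $\sum_j\lambda_jG_j(x(\pi(I_j)))\ge\alpha_1$;*

*(ii) every arrangement has $\sum_j\lambda_jG_j(\bar x(\pi(I_j)))\le\alpha_0$.*

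*Then any constant ratio above $\alpha_0/\alpha_1$ for **P.1** with these views requires $2^{\Omega(N)}$ queries. If all $G_j$ are equal, this holds for identical utilities.*

*Proof of Theorem 1:* Take $D$ and $\omega$ from Lemma 2, let $q=1/\eta$, and take the hierarchy of windows or of corners from Lemma 3. Each node $v$ on level $d$ gets a group $V_v$ of $qn_d$ items.

Define a random walk as follows. Let $v_D$ be the root, let $c_D,\dots,c_1$ be independent and uniform in $\mathbb Z_q$, and let $v_{d-1}=\mathrm{ch}(v_d,c_d)$. For each $v$ on level $d$ and each $c$, create a user with view $I_{v,c}$, weight $\Pr[v_d=v,\,c_d=c]$, and cyclic polynomial

$$G_{v,c}(x)=\sum_{e<d}\omega_{ed}\ \mathbb E\Big[\sum_{l\in\mathbb Z_q}x_{v,l+c}\,(1-x_{v_e,l})\ \Big|\ v_d=v,\ c_d=c\Big].$$

For condition (i), put class $V_{v,c}$ in petal $P_{v,c}$ for every $v$ and every $c\ne0$, and display nothing else. No item of a class with index $0$ is shown. So for each user with $c\neq0$, the term $l=0$ equals $1$. The total value is at least $1-\eta$.

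For condition (ii), fix an arrangement and let $t_{v,c}=|V_v\cap\pi(P_{v,c})|/n_d$, which lies in $[0,1]$ by (H1). Let $S=\pi(I_{v,c})$, and let $u$ be any node that the walk can reach after $(v,c)$. Then

$$q\,\bar x_v(S)\le t_{v,c}+\eta,\qquad \bar x_u(S)\ge\frac1q\sum_{c'}t_{u,c'}.$$

The first inequality is by (H2). The second holds because the petals of $u$ are disjoint and, by (H3), lie in $I_{v,c}$.

For $e<d$, the index $c_e$ is uniform and independent of $(v_d,c_d,v_e)$. The sum in (ii) is therefore at most

$$\mathbb E\sum_{e<d}\omega_{ed}\,(t_{v_d,c_d}+\eta)(1-t_{v_e,c_e})\le\tfrac14+2\eta,$$

where Lemma 2 is applied to each outcome of the walk. Since $n=\Theta(N)$, Lemma 4 with small enough $\eta$ proves the theorem. $\square$

For Theorem 2 we use Label Cover. An instance is a biregular bipartite graph on $X\cup Y$ with a map $\varphi_{uw}:\Sigma\to\Gamma$ on each edge. A labeling $\ell$ satisfies the edge $uw$ if $\varphi_{uw}(\ell(u))=\ell(w)$. For every $\delta>0$, there are alphabets $\Sigma,\Gamma$ for which it is NP-hard to distinguish fully satisfiable instances from those in which no labeling satisfies more than a $\delta$ fraction of the edges (Arora et al. 1998, Raz 1998; see Feige 1998 for regularity). The vectors $z$ below play the role of Feige's partition systems.

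*Proof of Theorem 2:* Set $b=1/\eta$, $h=2/\eta^2$, $\delta=\eta^3/2$ and $q=|\Sigma|^h$. A *type* is a tuple
$$(u_1,\dots,u_h,\,w,\,z)\in X^h\times Y\times[b]^\Gamma .$$
Let $N$ be the number of types. Take $D$ and $\omega$ from Lemma 2 and either thin hierarchy from Lemma 3. Name its nodes by their levels, and identify the $q$ indices $c$ with the tuples in $\Sigma^h$. Level $d$ has a set $V_d$ of $n_d$ items, with equally many of each type.

For $e<d$ and $c=(\sigma_1,\dots,\sigma_h)$, draw a pair of items $(a,a')$ as follows.

1. Choose $a\in V_d$ and $i\in[h]$ uniformly, and let $u=u_i(a)$.
2. Choose a uniformly random edge $uw$ at $u$, and let $\tau=\varphi_{uw}(\sigma_i)$.
3. Choose $a'$ uniformly among the items of $V_e$ whose type has this $w$ and has $z_\tau=1$.

User $(d,c)$ has view $I_{d,c}$, weight $1$, and the pairwise utility
$$f_{d,c}(S)=\sum_{e<d}\omega_{ed}\Pr[a\in S,\ a'\notin S].$$
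For fixed $\eta$, the construction takes polynomial time.

*Completeness.* Suppose $\ell$ satisfies every edge. Omit each item with $z_{\ell(w)}=1$. Put every other item of $V_d$ in the petal $P_{d,c}$ with $c=(\ell(u_1),\dots,\ell(u_h))$. There is room, because $|P_{d,c}|=|V_d|$. If $a$ lies in $P_{d,c}$, then the experiment of user $(d,c)$ has $\tau=\ell(w)$, so $a'$ is omitted. Hence $F\ge1-1/b=1-\eta$.

*Soundness.* Suppose no labeling satisfies more than a $\delta$ fraction of the edges, and fix an arrangement $\pi$. Call $a\in V_d$ *active* if it lies in a petal of level $d$, and let $c(a)$ be the index of that petal. For inactive $a$, define $c(a)$ arbitrarily. Let $t_d$ be the active fraction of $V_d$.

By (H2), at most $\eta n_d$ pairs $(a,c)$ have $a\in V_d$ placed in $I_{d,c}\setminus P_{d,c}$. Over all levels, these pairs contribute at most $\eta$ to $F(\pi)$. By (H3), every user of level $d$ sees all active items of lower levels. Therefore

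$$F(\pi)\le\eta+\sum_{e<d}\omega_{ed}\,p_{ed},\qquad p_{ed}=\Pr[a\text{ active},\ a'\text{ inactive}],\tag{3}$$

where the experiment is now run with $c=c(a)$.

Fix $e<d$. By biregularity, $w$ is uniform in $Y$. Let $\beta(w,z)$ be the inactive fraction among the items of $V_e$ with components $(w,z)$, and define
$$Q_w(\tau')=\Pr[a\text{ active},\ \tau=\tau'\mid w],\qquad H(w,z)=b\sum_{\tau'}Q_w(\tau')\,\mathbf 1[z_{\tau'}=1].$$
For uniform $(w,z)$, we have $p_{ed}=\mathbb E[\beta H]$, $\mathbb E\beta=1-t_e$ and $\mathbb EH=t_d$. We bound the variance of $H$ in two parts.

First, the coordinates of $z$ are independent and $\sum_{\tau'}Q_w(\tau')\le1$, so
$$\mathbb E_w\operatorname{Var}_zH\le b\,\mathbb E_w\sum_{\tau'}Q_w(\tau')^2\le b\,\mathbb E_w\max_{\tau'}Q_w(\tau')\le b\delta .$$
To see the last step, label each $w$ with a maximizer of $Q_w$. Label each $u$ by drawing $(a,i)$ conditioned on $u_i(a)=u$ and taking the $i$-th entry of $c(a)$. In expectation, this labeling satisfies at least an $\mathbb E_w\max Q_w$ fraction of the edges.

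Second, $\mathbb E_zH=\Pr[a\text{ active}\mid w]$. Let $\alpha_i(u)=\Pr[a\text{ active}\mid u_i(a)=u]$. Given $u$, the vertex $w$ is independent of $a$, so
$$\operatorname{Var}_w\mathbb E_zH\le\operatorname{Var}_u\Big(\frac1h\sum_i\alpha_i(u)\Big)\le\frac1h\sum_i\operatorname{Var}\alpha_i\le\frac1h .$$
The last step is Bessel's inequality. The $u_i(a)$ are independent, so the functions $\alpha_i(u_i(a))-t_d$ are mutually orthogonal projections of the indicator that $a$ is active.

Thus $\operatorname{Var}H\le b\delta+1/h=\eta^2$. Since $0\le\beta\le1$, this gives $p_{ed}\le t_d(1-t_e)+\eta$. By (3) and Lemma 2, $F(\pi)\le\frac14+3\eta$. Taking $\eta$ small proves the theorem. $\square$

### 3.2 Algorithm design

Add $k$ dummy items, which no $f_j$ depends on, and $n$ slots that nobody sees. The optimum of **P.1** is then the value of the best bijection between slots and items. We call an instance of this form *square*, and now write $n$ for its common number of items and slots. A user whose view is empty or contains all $n$ slots contributes a non-negative constant, so we discard such users.

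For a matrix $y$ indexed by items and slots, let $y(I)$ be the vector with entries $\sum_{s\in I}y_{is}$. The algorithm takes a *default level* $r_j\in[0,1]$ for each user, which stands for the probability that she sees an unassigned item. For **P.1** we use $r_j=0$. Let $T=\lceil8n^3/\varepsilon\rceil$.

1. **Fractional assignment.** For $t=0,\dots,T-1$, let
$$x_j^t=\frac{T r_j\mathbf 1+v_1(I_j)+\dots+v_t(I_j)}{T+t}.$$
Estimate each $\partial_if_j(x_j^t)$ by averaging $T^2$ sampled marginal values. Let $v_{t+1}$ be a permutation matrix $v$ that maximizes the resulting estimate of $\sum_j\lambda_j\langle\nabla f_j(x_j^t),v(I_j)\rangle$. This is a maximum-weight perfect matching problem. Finally, set $y=(v_1+\dots+v_T)/(2T)$.

2. **First-offer rounding.** Independently, each slot $s$ makes an offer to at most one item. It chooses item $i$ with probability
$$p_{is}=\frac{y_{is}}{1-\sum_{s'<s}y_{is'}}.$$
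Each item takes the lowest-numbered slot that made it an offer. Items without an offer stay unassigned.

All row and column sums of $y$ equal $1/2$. Hence $\sum_ip_{is}\le2\sum_iy_{is}=1$, and the second phase is well defined.

### 3.3 Performance analysis

The lemmas below hold for every square instance and all default levels. Let $M=\sum_j\lambda_j\max_Sf_j(S)$.

**Lemma 5.** $M\le2n\cdot\mathrm{OPT}$.

*Proof:* Let $\rho=|I_j|/n$, so that $\rho(1-\rho)\ge1/(2n)$. By Lemma 1, a uniformly random bijection gives user $j$ expected utility at least $f_j(\rho\mathbf 1)$. Two applications of (2) give $f_j(\rho\mathbf 1)\ge(1-\rho)f_j(\rho\mathbf 1_S)\ge\rho(1-\rho)f_j(S)$ for every $S$. Take the weighted sum over $j$. $\square$

**Lemma 6.** *Let $a,b\ge0$, and suppose that $a\le x_i\le1-b$ for all $i$. Then for every set $O$,*
$$\langle\nabla f(x),\mathbf 1_O-x\rangle\ge(a+b)f(O)-2f(x).$$

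*Proof:* Let $x^+$ and $x^-$ be the coordinatewise maximum and minimum of $x$ and $\mathbf 1_O$. We have $\mathbf 1_O-x=(x^+-x)+(x^--x)$. By (1), the left-hand side is at least $f(x^+)+f(x^-)-2f(x)$.

We can write $x^+=b\mathbf 1_O+(1-b)x'$ and $x^-=a\mathbf 1_O+(1-a)x''$, where $x''\le\mathbf 1_O\le x'$ lie in the cube. Then (2) gives $f(x^+)\ge bf(O)$ and $f(x^-)\ge af(O)$. $\square$

**Lemma 7.** *The first phase returns $y$ with*
$$\mathbb E\sum_j\lambda_jf_j\Big(y(I_j)+\frac{r_j}2\mathbf 1\Big)\ge\Big(\frac14-\varepsilon\Big)\mathrm{OPT}.$$

*Proof:* Let $\Phi_t=\sum_j\lambda_jf_j(x_j^t)$ and $\theta_t=T/(T+t)$. The left-hand side is $\mathbb E\Phi_T$. Fix $t<T$ and let $\delta=1/(T+t+1)$. Then
$$\theta_{t+1}=(1-\delta)\theta_t,\qquad x_j^{t+1}=x_j^t+\delta\,(v_{t+1}(I_j)-x_j^t).$$
Taylor's theorem gives
$$\Phi_{t+1}\ge\Phi_t+\delta\sum_j\lambda_j\langle\nabla f_j(x_j^t),\,v_{t+1}(I_j)-x_j^t\rangle-\delta^2n^2M .$$

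Each estimated derivative of $f_j$ has expected absolute error at most $(\max f_j)/T$. Replacing $v_{t+1}$ by an optimal bijection therefore increases the sum by at most $2nM/T$ in expectation.

Every coordinate of $x_j^t$ lies between $\theta_tr_j$ and $1-\theta_t(1-r_j)$. So Lemma 6 applies with $a+b=\theta_t$, whatever the value of $r_j$. Using $\delta\le1/T$ and $\Phi_t\le M$, we obtain
$$\begin{aligned}\mathbb E\Phi_{t+1}&\ge(1-2\delta)\,\mathbb E\Phi_t+\delta\theta_t\,\mathrm{OPT}-(n^2+2n)M/T^2\\&\ge(1-\delta)^2\,\mathbb E\Phi_t+\delta(1-\delta)\theta_t\,\mathrm{OPT}-4n^2M/T^2 .\end{aligned}$$

Since $(1-\delta)^2\theta_t(1-\theta_t)+\delta(1-\delta)\theta_t=\theta_{t+1}(1-\theta_{t+1})$, induction from $\Phi_0\ge0$ gives
$$\mathbb E\Phi_t\ge\theta_t(1-\theta_t)\,\mathrm{OPT}-4tn^2M/T^2.$$
At $t=T$ we have $\theta_T=1/2$. By Lemma 5, the error term is at most $\varepsilon\,\mathrm{OPT}$. $\square$

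The next lemma shows that the rounding loses nothing on any set of slots, although it never looks at the views or the utilities.

**Lemma 8.** *Let $I$ be any set of slots, $f$ any submodular function, and $r\in[0,1]$. Let $A$ be the set of items that the second phase assigns to $I$, and $U$ the set of unassigned items. Given $y$, item $i$ takes slot $s$ with probability $y_{is}$, and*
$$\mathbb E f(\mathbf 1_A+r\mathbf 1_U)\ge f\Big(y(I)+\frac r2\mathbf 1\Big).$$

*Proof:* The product $\prod_{s'<s}(1-p_{is'})$ telescopes to $1-\sum_{s'<s}y_{is'}$. Multiplying by $p_{is}$ gives the first claim.

For the second, we modify the slots one at a time. A modified slot $s$ makes an offer to each item $i$ independently with probability $p_{is}$, and may be taken by several items. We show that no modification increases $\mathbb Ef(\mathbf 1_A+r\mathbf 1_U)$.

Condition on the offers of all slots other than $s$. Let $z$ be the vector $\mathbf 1_A+r\mathbf 1_U$ that results if $s$ makes no offer. An offer from $s$ to $i$ changes only coordinate $i$, by

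$$\Delta_i=\begin{cases}0&\text{if $i$ has an offer from an earlier slot},\\ 1-z_i&\text{otherwise, if }s\in I,\\ -z_i&\text{otherwise, if }s\notin I.\end{cases}$$

For a fixed slot, the $\Delta_i$ are all non-negative or all non-positive. Let $g(S)=f(z+\sum_{i\in S}\Delta_i\mathbf 1_{\{i\}})$. Its second differences are $\Delta_i\Delta_{i'}\,\partial_i\partial_{i'}f\le0$, so $g$ is submodular. Hence
$$g(S)\le g(\emptyset)+\sum_{i\in S}\big(g(\{i\})-g(\emptyset)\big),$$
with equality when $|S|\le1$. The right-hand side has the same expectation for the original and the modified slot, and the original slot always attains equality. So the modification does not increase the expected value.

Once all slots are modified, the coordinates of $\mathbf 1_A+r\mathbf 1_U$ are independent, with mean vector $y(I)+\frac r2\mathbf 1$. Multilinearity completes the proof. $\square$

Apply Lemmas 7 and 8 with $r_j=0$, and then delete the dummy items and the unseen slots. This gives the main result of the section.

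**Theorem 3.** *For arbitrary views, the algorithm runs in time polynomial in $n$, $k$, $m$ and $1/\varepsilon$, and returns a solution of **P.1** with $\mathbb EF(\pi)\ge(1/4-\varepsilon)\,\mathrm{OPT}$.*

## 4. NSA with Fixed Length

We now assume $k\le n$ and require every slot to be filled.

> **P.2** $\quad\max_\pi F(\pi)$ subject to $|\pi|=k$.

Adding $k$ dummy items turns an instance of **P.1** into an equivalent instance of **P.2** with the same views. Pairwise utilities stay pairwise, and identical utilities stay identical. Our hard instances have $k=O(n)$, so we obtain the following.

**Corollary 1.** *Theorems 1 and 2 also hold for **P.2**.*

### 4.1 Approximation algorithm for P.2

Like Tang and Yuan (2023), we fill vacant slots with random backup items. Their analysis loses a factor $1-k/n$ at this step. We avoid the loss by accounting for the backup items in the first phase, through the default levels.

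Make the instance square by adding $n-k$ unseen slots, with no dummy items. Let $\varepsilon<1/4$ and $\rho_j=|I_j|/n$, and set
$$r_j=\begin{cases}0&\text{if }\rho_j<\varepsilon,\\ \rho_j&\text{if }\varepsilon\le\rho_j\le1-\varepsilon,\\ 1&\text{if }\rho_j>1-\varepsilon.\end{cases}$$
Run the two phases of Section 3.2, followed by a third.

3. **Backup.** Match the unassigned items to the vacant slots by a uniformly random bijection.

**Lemma 9.** *Given $y$, the resulting bijection $\pi$ satisfies, for every user $j$,*
$$\mathbb Ef_j(\pi(I_j))\ge(1-2\varepsilon)\,f_j\Big(y(I_j)+\frac{r_j}2\mathbf 1\Big)-4e^{-\varepsilon^4n/128}\max f_j .$$

*Proof:* Drop the index $j$, and define $A$ and $U$ as in Lemma 8. Then $\mathbb E|A|=|I|/2$ and $\mathbb E|U|=n/2$. Changing the offer of one slot affects at most two items. By McDiarmid's inequality, both $|A|$ and $|U|$ are within $\varepsilon^2n/8$ of their means, except with probability $4e^{-\varepsilon^4n/128}$.

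Fix an outcome of the second phase for which this holds. There are $|U|\ge n/4$ vacant slots, and a fraction $\sigma=(|I|-|A|)/|U|$ of them lie in $I$. We have
$$|\sigma-\rho|=\frac{\big|\,|I|-|A|-\rho|U|\,\big|}{|U|}\le\frac{\varepsilon^2n/4}{n/4}=\varepsilon^2 .$$

Let $g(\xi)=f(\mathbf 1_A+\xi\mathbf 1_U)$. By Lemma 1, the expected utility after the backup phase is at least $g(\sigma)$. By (2),
$$g(\sigma)\ge\frac{\sigma}{r}\,g(r)\ \text{ if }\sigma<r,\qquad g(\sigma)\ge\frac{1-\sigma}{1-r}\,g(r)\ \text{ if }\sigma>r .$$
If $r=\rho\in[\varepsilon,1-\varepsilon]$, the relevant factor is at least $1-\varepsilon$. If $r\in\{0,1\}$, it equals $1-|\sigma-r|\ge1-2\varepsilon$.

So $g(\sigma)\ge(1-2\varepsilon)g(r)$ outside the exceptional event. Since $g(r)\le\max f$ always, taking expectations and applying Lemma 8 proves the claim. $\square$

**Theorem 4.** *For every fixed $\varepsilon>0$, arbitrary views and all $k\le n$, there is a polynomial-time algorithm for **P.2** with $\mathbb EF(\pi)\ge(1/4-\varepsilon)\,\mathrm{OPT}$.*

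*Proof:* If $8ne^{-\varepsilon^4n/128}>\varepsilon$, then $n$ is bounded in terms of $\varepsilon$, and we try all bijections. Otherwise, Lemmas 5, 7 and 9 give
$$\mathbb EF(\pi)\ge\big((1-2\varepsilon)(\tfrac14-\varepsilon)-\varepsilon\big)\mathrm{OPT}\ge(\tfrac14-3\varepsilon)\,\mathrm{OPT}.$$
Rescaling $\varepsilon$ finishes the proof. $\square$

**Corollary 2.** *Both the fixed length and the flexible length problem of Tang and Yuan (2023) admit a $(1/4-\varepsilon)$-approximation, for all $k\le n$ and without assuming identical utilities.*

*Proof:* Their fixed length problem is **P.2** with $I_j=[j]$. Their flexible length problem forbids gaps in the list. For it, apply Theorem 4 to each length $\ell\in\{0,\dots,k\}$ with views $[\min\{j,\ell\}]$, and return the best result. $\square$

### 4.2 Hardness for homogeneous functions

We next consider the homogeneous case, in which $f_j=f$ for all $j$. On a page of carousels, this assumption does not improve the optimal ratio.

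**Theorem 5.** *For every constant $\varepsilon>0$, a $(1/4+\varepsilon)$-approximation for **P.1** or **P.2** requires $2^{\Omega(n)}$ value queries, even if all views are carousel views and all users have the same utility function.*

*Proof:* It suffices to treat **P.1**. Take $D$ and $\omega$ from Lemma 2, and write $\omega_d=\sum_{e<d}\omega_{ed}$. Let $q=1/\eta$, $K=2qD/\eta$ and $n_d=NK^{2d}$.

The page has $q$ rows, indexed by $\mathbb Z_q$. Each row consists of consecutive segments of lengths $n_1,\dots,n_D$. Group $V_d$ has $qn_d$ items. For $d\in[D]$ and $c\in\mathbb Z_q$, user $(d,c)$ has weight $1/(qK^d)$. She sees the first $d$ segments of row $c$, nothing of row $c+1$, and the first $d-1$ segments of every other row. All users share the cyclic polynomial
$$G=\sum_dK^dg_d,\qquad g_d(x)=\sum_{e<d}\omega_{ed}\sum_{l\in\mathbb Z_q}x_{d,l}\,(1-x_{e,l+1}).$$

For condition (i) of Lemma 4, put class $V_{d,l}$ in segment $d$ of row $l$. For user $(d,c)$, the term $l=c$ gives $g_d\ge\omega_d$. The total value is at least $1$.

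For condition (ii), fix an arrangement. User $(d,c)$ sees at most $2qn_d$ items. On her view, we therefore have $g_{d'}(\bar x)\le\omega_{d'}\min\{q,\,2qn_d/n_{d'}\}$ for every $d'$. It follows that
$$\sum_{d'\ne d}K^{d'}g_{d'}(\bar x)\le2qK^{d-1}.$$
Summed over all users with their weights, these terms contribute at most $2qD/K=\eta$.

It remains to bound the terms with $d'=d$. Let $t_{d,c}$ be the fraction of segment $d$ of row $c$ that is occupied by $V_d$, and let $t_d$ be its average over $c$. On the view of user $(d,c)$,
$$q\,\bar x_d\le t_{d,c}+2q/K^2\le t_{d,c}+\eta,\qquad \bar x_e\ge t_e-\eta\quad\text{for }e<d.$$
Hence $q\,\bar x_d(1-\bar x_e)\le t_{d,c}(1-t_e)+2\eta$. By Lemma 2, the total value is at most
$$\sum_{e<d}\omega_{ed}\,t_d(1-t_e)+3\eta\le\tfrac14+4\eta.$$
Lemma 4 with small enough $\eta$ completes the proof. $\square$

## References

Aggarwal, V., Y. Lu. 2026. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

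Alaei, S. 2014. Bayesian combinatorial auctions: Expanding single buyer mechanisms to many buyers. *SIAM Journal on Computing* 43.

Alon, N., B. Bollobás, A. Gyárfás, J. Lehel, A. Scott. 2007. Maximum directed cuts in acyclic digraphs. *Journal of Graph Theory* 55.

Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. *Journal of the ACM* 45.

Asadpour, A., R. Niazadeh, A. Saberi, A. Shameli. 2022. Sequential submodular maximization and applications to ranking an assortment of products. *Operations Research*.

Calinescu, G., C. Chekuri, M. Pál, J. Vondrák. 2011. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing* 40.

Chen, S., Y. Gao, K. Lin, X. Sun, J. Zhang. 2027. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

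Drucker, A. 2013. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory* 5.

Du, D. 2022. Lyapunov function approach for approximation algorithm design and analysis: With applications in submodular maximization. arXiv:2205.12442.

Ezra, T., M. Feldman, N. Gravin, Z. G. Tang. 2020. Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models. *EC*.

Feige, U. 1998. A threshold of ln n for approximating set cover. *Journal of the ACM* 45.

Golovin, D., A. Krause, M. Streeter. 2009. Online learning of assignments that maximize submodular functions. arXiv:0908.0772.

Mualem, L., M. Feldman. 2023. Resolving the approximability of offline and online non-monotone DR-submodular maximization over general convex sets. *AISTATS*.

Qiu, F., S. Singla. 2022. Submodular dominance and applications. arXiv:2207.04957.

Raz, R. 1998. A parallel repetition theorem. *SIAM Journal on Computing* 27.

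Tang, S., J. Yuan. 2023. Non-monotone sequential submodular maximization. arXiv:2308.08641.

Vondrák, J. 2013. Symmetry and approximability of submodular maximization problems. *SIAM Journal on Computing* 42. arXiv:1110.4860.

Zhang, G., N. Tatti, A. Gionis. 2023. Ranking with submodular functions on the fly. arXiv:2301.06787.

## Appendix: Missing Proofs

*Proof of Lemma 2:* This is a weighted form of the fact from Alon et al. (2007). We prove it by a dyadic averaging argument like that of Drucker (2013).

Let $L=1/\eta^2$ and $D=2^L$. Choose a uniform depth in $\{0,\dots,L-1\}$ and a uniform dyadic block of $[D]$ at that depth. Then choose $e$ and $d$ independently and uniformly from the lower and upper halves of the block. This defines $\omega$.

Fix $t$. Let $\mu$ be its average on the block, and let $\mu-\Delta$ and $\mu+\Delta$ be its averages on the lower and upper halves. Given the block, the mean of $t_d(1-t_e)$ is
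$$(\mu+\Delta)(1-\mu+\Delta)=\mu(1-\mu)+\Delta+\Delta^2\le\tfrac14+2|\Delta|.$$
Along a random root-to-leaf path, the block averages form a martingale in $[0,1]$ with increments $\pm\Delta$. Its total variance is at most $1/4$, so $\mathbb E\Delta^2\le1/(4L)$. Hence $2\,\mathbb E|\Delta|\le\eta$. $\square$

*Proof of Lemma 3:* Let $K=4q^2/\eta$.

(a) Let $n_d=NK^d$. A node on level $d$ occupies $q$ consecutive windows, which are its views. Each window consists of the slots occupied by a new child, if $d>1$, followed by a petal of $n_d$ slots. Properties (H1) and (H3) are immediate. The node occupies $s_d=q(s_{d-1}+n_d)$ slots, where $s_0=0$, and induction gives $s_d\le2qn_d$. Thus $s_{d-1}\le2qn_d/K\le\eta n_d/q$, which is (H2).

(b) Use the same $n_d$, and list the $qD$ petals in order of increasing level. A view consists of its own petal and all petals of lower levels. The latter form a prefix of length at most $2qn_d/K\le\eta n_d/q$.

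(c) For $c=1,\dots,q$, let $I_{d,c}$ be the corner with $K^{qd+c}$ rows and $NK^{qd+q+1-c}$ columns. These all fit in a grid with $O(N)$ slots. Each corner on level $d$ has area $A_d=NK^{2qd+q+1}$ and contains all corners of lower levels, which gives (H3).

Two distinct corners on level $d$ share at most $A_d/K$ slots. So each has at least $n_d=A_d(1-q/K)$ slots that lie in no other corner of that level. Take $n_d$ of them as its petal. Since $q\ge2$, the petal avoids all corners of lower levels, which gives (H1). Finally, $A_d-n_d=qA_d/K\le2qn_d/K\le\eta n_d/q$, which is (H2). $\square$

*Proof of Lemma 4:* We use the following consequence of Lemma 3.2 and the proof of Lemma 3.1 in Vondrák (2013). Let $G$ be the multilinear extension of a non-negative submodular function that is invariant under a permutation group, and let $\bar x$ be the average of $x$ under that group. For every $\gamma>0$, there are $\delta>0$ and a non-negative function $\widehat G$ on the cube such that:

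- $|\widehat G-G|\le\gamma$ everywhere;
- $\widehat G(x)=\widehat G(\bar x)$ whenever $\|x-\bar x\|^2\le\delta$;
- the partial derivatives of $\widehat G$ are non-increasing in every coordinate.

A cyclic polynomial is the multilinear extension of a shift-invariant directed cut function, so this applies to each $G_j$. Use the same $\widehat G_j$ for equal polynomials, and let $\delta$ be the smallest of the resulting values.

Choose the partition into classes uniformly at random, and define $f_j(S)=\widehat G_j(x(S))$. Adding a given item raises one coordinate of $x(S)$ by a fixed amount, so $f_j$ is submodular. With $\Lambda=\sum_j\lambda_j$, condition (i) gives $\mathrm{OPT}\ge\alpha_1-\gamma\Lambda$.

Call $S$ *balanced* if $\|x(S)-\bar x(S)\|^2\le\delta$. By Hoeffding's inequality for sampling without replacement, a fixed set is balanced with probability $1-e^{-\Omega(N)}$.

Consider an algorithm that makes at most $Q$ queries, and fix its random bits. Simulate it with the answers $\widehat G_j(\bar x(S))$. These do not depend on the partition, so neither do the simulated queries or the simulated output $\pi$. With probability at least $1-(Q+m)e^{-\Omega(N)}$, all these queries and all sets $\pi(I_j)$ are balanced. In that case the real run equals the simulation, and condition (ii) gives $F(\pi)\le\alpha_0+\gamma\Lambda$.

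The objective is bounded by a constant independent of $N$. So for some partition, the algorithm's expected value is at most $\alpha_0+\gamma\Lambda+(Q+m)e^{-\Omega(N)}$. For small enough $\gamma$, a constant ratio above $\alpha_0/\alpha_1$ therefore requires $Q=2^{\Omega(N)}$. $\square$
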